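# Limits of One-Layer PaTH Attention: Width Lower Bounds via Finite Reflection Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

PaTH attention encodes position with products of data-dependent Householder-like matrices. One small PaTH layer can compose swaps of five objects, which is an $\mathsf{NC}^1$-complete problem. This paper asks how far that construction extends to other groups and token sets. We study one layer on worst-case words of length at most $n$. Transitions depend on a bounded window of tokens, and the layer has $p\ge\log_2 n$ bits of dynamic range and output resolution. Weights may depend on $n$, forget gates are allowed, and the readout is arbitrary.

For every fixed finite group with no nontrivial solvable normal subgroup, we prove an unconditional dichotomy. Either the tokens come from reflections in finite Coxeter groups and constant width suffices, or $h$ heads need value dimension $n/(hp)^{O(1)}$, whatever the key dimension. The bound is optimal up to the factor $(hp)^{O(1)}$. Consequently, exactly two non-abelian finite simple groups, $A_5$ and $\mathrm{Sp}_6(2)$, have a token set that a layer of size $n^{o(1)}$ can track. Even $A_5$ is out of reach when its tokens are 3-cycles. Finally, with any fixed number of Householder factors per token, such layers track only finitely many non-abelian simple groups besides the alternating ones.

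## 1 Introduction

Word problems of finite groups are a standard test of state tracking in sequence models [11]. Each token names a group element, and the model must decide whether the tokens multiply to the identity. For non-solvable groups this problem is $\mathsf{NC}^1$-complete [1], so ordinary constant-depth, log-precision transformers are not expected to solve it.

PaTH attention [21] inserts a data-dependent Householder-like matrix at each position between a key and a query. Its main theorem shows that one layer, with two heads of dimension six, solves the word problem of $S_5$ when the tokens are swaps. All non-solvable word problems reduce to one another, so one might expect other groups to need only more heads or a larger dimension. However, those reductions rewrite the input, whereas a model must read the tokens it is given.

Existing lower bounds for Householder recurrences do not settle the question. They assume fixed precision, finitely many states, or one continuous model that works at every length [5, 14, 18]. A PaTH layer also has a cache of all past keys, and the construction in [21] uses weights that grow with $n$.

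This work shows that the construction extends only to a short list of cases. Call a layer *small* if its number of heads, value dimension and precision are all $n^{o(1)}$, with no limit on the key dimension. Among finite groups whose unique minimal normal subgroup is non-abelian, a small layer tracks exactly the symmetric groups and five exceptions. The exceptions come from the root systems $\mathsf H_3,\mathsf H_4,\mathsf E_6,\mathsf E_7,\mathsf E_8$. In each case, every non-identity token must come from a reflection. In all other cases, a layer with polylogarithmic precision and number of heads needs value dimension $n/\mathrm{polylog}(n)$, which is nearly enough to copy the whole input.

The main tool is a collision result for Householder products. Outside the list, any given heads admit two words of polynomial length that differ in the group but have exponentially close products in every head. On inputs assembled from these words, PaTH becomes subject to a communication lower bound.

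## 2 State Tracking with One PaTH Layer

### 2.1 The Model

Fix a finite group $G$, a finite vocabulary $\Sigma$, and a surjective homomorphism $\varphi:\Sigma^*\to G$. Also fix a window size $c\ge1$ and a number $r\ge1$ of Householder factors per token. PaTH has $r=1$, and its short convolution corresponds to $c=3$.

The input is $\#\,s_1\cdots s_L$ with $L\le n$. The window at position $t$ is $\xi_t=(s_{t-c+1},\dots,s_t)$, where $s_i=\#$ for $i\le0$. A layer has $h$ heads, and each head has the following data.

- A transition $\mathbf H_t\in\mathbb R^{d\times d}$ and a gate $f_t\in(0,1]$, both functions of $\xi_t$. The transition is a product of $r$ matrices $\mathbf I-\beta\mathbf w\mathbf w^\top$ with $\|\mathbf w\|\le1$ and $\beta\in[0,2]$.
- Keys and queries $\mathbf k_t,\mathbf q_t\in\mathbb R^d$ and values $\mathbf v_t\in\mathbb R^{d_v}$, all functions of $(\xi_t,t)$.

These functions are arbitrary and may depend on $n$. At the last position the head computes

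$$
\lambda_j=\mathbf k_j^\top\mathbf H_{j+1}\cdots\mathbf H_L\,\mathbf q_L+\sum_{t=j+1}^L\log f_t,
\qquad
\mathbf o=\frac{\sum_{j=0}^L e^{\lambda_j}\mathbf v_j}{\sum_{j=0}^L e^{\lambda_j}}.
$$

Setting $f_t=1$ gives PaTH. General gates give PaTH-FoX [9, 21].

Let $p\ge\max(2,\log_2 n)$. The layer **solves the word problem with precision $p$** if two conditions hold.

1. The quantities $\|\mathbf k_t\|,\|\mathbf q_t\|,\|\mathbf v_t\|,|\log f_t|$ are at most $2^p$.
2. Suppose two inputs have the same length and last window, and exactly one of them has product $1$. Then their outputs differ by at least $2^{-p}$ in some head.

The second condition is necessary for any readout that sees the head outputs, the last window and the position, and that tolerates errors of $2^{-p}$ in the outputs. We place no other restriction on the readout. The construction in [21] satisfies both conditions with $p=O(\log n)$.

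### 2.2 A Width Dichotomy

An **$(r,d)$-lift** of $\varphi$ consists of a *finite* group $\Gamma\subset O(d)$, a homomorphism $\pi:\Gamma\to G$, and elements $\rho_s\in\Gamma$ such that

$$
\pi(\rho_s)=\varphi(s),\qquad \operatorname{rank}(\rho_s-\mathbf I)\le r\qquad(s\in\Sigma).
$$

Call $G$ **prime** if it has a unique minimal normal subgroup and that subgroup is non-abelian. Non-abelian simple groups are prime, and so is $S_m$ for $m\ge5$.

**Theorem 2.1.** *Let $G$ be prime. There is a constant $C$, depending only on $\varphi,r,c$, such that the following hold for every key dimension $d$ and every $n\ge2$.*

*(a) If $\varphi$ has an $(r,d)$-lift, then one head with $d_v=1$ solves the word problem with precision $O(\log n)$. It needs no convolution and no gates.*

*(b) Otherwise, every layer that solves the word problem with precision $p$ satisfies*

$$
d_v\ \ge\ \frac{n}{(hp)^{C}}.
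$$

Part (a), proved in Appendix A, is a routine generalization of earlier constructions [5, 12, 17, 21]. Part (b) is the main result and is proved in Appendix B.

The dependence on $n$ in (b) is optimal. Take one head with zero keys and no gates, and let $\mathbf v_t$ be the $t$-th basis vector of $\mathbb R^n$ multiplied by the index of $s_t$. This head separates any two inputs of equal length by at least $1/(n+1)$.

When $r=1$, a lift is generated by reflections, so all cases can be listed.

**Theorem 2.2.** *Let $G$ be prime. Then $\varphi$ has a $(1,d)$-lift if and only if Table 1 contains a reflection group $W$ of rank at most $d$ for which some isomorphism $G\to W/Z(W)$ sends every $\varphi(s)$ to the identity or to the image of a reflection.*

| Type of $W$ | $G\cong W/Z(W)$ | Order of $G$ | Reflections | Rank |
|---|---|---|---|---|
| $\mathsf A_{m-1}$, $m\ge5$ | $S_m$ | $m!$ | $m(m-1)/2$ | $m-1$ |
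| $\mathsf H_3$ | $A_5$ | 60 | 15 | 3 |
| $\mathsf H_4$ | $A_5\wr C_2$ | 7,200 | 60 | 4 |
| $\mathsf E_6$ | $\mathrm{PSU}_4(2).2$ | 51,840 | 36 | 6 |
| $\mathsf E_7$ | $\mathrm{Sp}_6(2)$ | 1,451,520 | 63 | 7 |
| $\mathsf E_8$ | $\Omega_8^+(2).2$ | 348,364,800 | 120 | 8 |

**Table 1:** The prime groups that one small PaTH layer can track. The rank is the least key dimension that suffices.

The lower bound also applies through quotients, which extends the dichotomy beyond prime groups.

**Corollary 2.3.** *Let $G$ be any finite group. If the induced map to some prime quotient of $G$ has no $(r,d)$-lift, then the bound in Theorem 2.1(b) holds. If all these maps have $(r,d)$-lifts and $G$ has no nontrivial solvable normal subgroup, then $O(1)$ heads with $d_v=1$ and precision $O(\log n)$ suffice.*

**Extension: several reflections per token.** Yang et al. [21] suggest composing several reflections at each position, as DeltaProduct does [17]. Taking $r=2$ handles every alternating group with 3-cycles as tokens, since the permutation matrices form a lift. Beyond the alternating groups, a fixed $r$ gains only finitely many simple groups.

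**Corollary 2.4.** *For each $r$, only finitely many non-abelian, non-alternating finite simple groups have a token set whose word problem is solved by small layers with $r$ factors per token.*

## 3 Collisions in Householder Products

Lower bounds for one attention layer usually divide the positions between two players, each of whom summarizes their part of the softmax [15]. This does not apply directly to PaTH, because each player's tokens change the other player's logits. We remove that dependence by choosing the inputs carefully.

### 3.1 Background & Notation

Matrix norms are operator norms, and a *contraction* is a matrix of norm at most one. Every transition $\mathbf H$ is a contraction with $\operatorname{rank}(\mathbf H-\mathbf I)\le r$. Implicit constants depend only on $\varphi,r,c$.

**Blocks.** Fix a word $z\in\Sigma^c$. For each $s\in\Sigma$ define

$$
a_s=s^c z,\qquad b_s=s^{c+1}z.
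$$

We treat these words as the letters of a new alphabet $\mathcal A$, and call the elements of $\mathcal A^*$ *blocks*. Since $\varphi(b_s)\varphi(a_s)^{-1}=\varphi(s)$, every element of $G$ is the value of a block with at most $|G|$ letters.

For a given head, let $\theta(u)$ be the product of the transitions along the block $u$ when $u$ is read directly after $z$. Every nonempty block ends in $z$, so $\theta(uu')=\theta(u)\theta(u')$. The product $\theta(b_s)$ is obtained from $\theta(a_s)$ by inserting one transition. Hence

$$
\operatorname{rank}\big(\theta(b_s)-\theta(a_s)\big)\le r\qquad(s\in\Sigma).\tag{1}
$$

We call any representation of $\mathcal A^*$ by contractions **admissible** if it satisfies (1).

At most $r|\Sigma|^c$ vectors $\mathbf w$ occur within blocks, and $\theta$ is the identity on their orthogonal complement. We may therefore regard $\theta$ as acting in dimension $D=\min(d,r|\Sigma|^c)=O(1)$.

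**Pairs.** A **pair** consists of two blocks $(u_0,u_1)$ with $\varphi(u_0)\ne\varphi(u_1)$. Its **gap** under $\theta$ is $\|\theta(u_0)-\theta(u_1)\|$.

### 3.2 Short Words with Exponentially Close Products

**Proposition 3.1.** *Let $G$ be prime, and suppose $\varphi$ has no $(r,d)$-lift. For every $Q\ge2$ and any $h\le Q$ heads of key dimension $d$, there is a pair of length $Q^{O(1)}$ whose gap is at most $2^{-Q}$ in every head.*

The proof has four steps.

1. Padding words erase the directions that a head contracts. What remains is a nearly orthogonal representation.
2. Because no lift exists, some word in the letters *and their inverses* is nontrivial in $G$ but close to $\mathbf I$ in this representation. Commutators make it exponentially close.
3. Inverse transitions are not available as inputs. A volume-growth argument replaces this word by a pair of actual blocks.
4. The first three steps handle each of $O(1)$ classes of heads. A pigeonhole argument merges the resulting pairs.

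Given such a pair, the two players encode their bits in alternating blocks. Each player then has almost no effect on the other's logits, while the group product still depends on all of the bits. This gives Theorem 2.1(b).

## 4 Consequences for Synthetic Tasks

All statements in this section concern one small layer with $r=1$, on worst-case inputs.

**Swaps.** The problem in Theorem 2.1 of [21] can be solved with one head of key dimension four, in place of two heads of dimension six. Dimension three does not suffice, even with $n^{o(1)}$ heads. For swaps of $m\ge5$ objects, the threshold is exactly $m-1$.

**The $A_5$ word problem.** Yang et al. illustrate their $A_5$ experiment with the tokens $(1\,2\,3),(1\,2\,4),(1\,2\,5)$ and their inverses. These tokens have order three, so the task falls under Theorem 2.1(b) for every key dimension.

If the tokens are instead the 15 involutions of $A_5$, one head of dimension three suffices. Every element of $A_5$ is a product of two involutions, so this version is still $\mathsf{NC}^1$-complete. Thus, with polylogarithmic $h$ and $p$, changing the tokens of the same group moves the required value dimension from $n/\mathrm{polylog}(n)$ to $1$.

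**Other groups.** The only simple groups in Table 1 are $A_5$ and $\mathrm{Sp}_6(2)$. In particular, no token set works for $A_6$ or $\mathrm{PSL}_2(7)$. Every non-solvable group has a prime quotient, and that quotient has elements of order greater than two. Hence no non-solvable group can be tracked when all of its elements are tokens.

## 5 Related Work

**State tracking with linear recurrences.** Householder constructions for permutation groups are due to Grazzi et al. [5], Siems et al. [17] and Peng et al. [12]. Merrill et al. [10] give circuit upper bounds for linear RNNs, but these do not distinguish one non-solvable word problem from another.

On the negative side, Grazzi et al. rule out modular counting with one layer of real-eigenvalue transitions at fixed precision. That obstruction disappears in our model, where uniform attention can count tokens. Shakerinava et al. [16] treat diagonal recurrences at finite precision. Siems et al. [18] rule out one-layer $S_5$ tracking with three Householder factors, assuming finitely many reachable states. Howe [7] observes experimentally that the reflection length of the generators governs the number of factors needed.

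The closest result is the cascade theorem of Rochau [14]. It characterizes the groups decided by continuous stacks of linear recurrences, in terms of quotients of finite orthogonal groups with given block sizes. It covers several layers, which our result does not. It concerns a fixed model with a uniform margin at all lengths. Theorem 2.1 concerns softmax attention, constrains the rank of each update, allows weights and head counts to grow with $n$, and gives a nearly linear width bound at finite length.

**Almost laws and communication.** Shrinking commutators is a classical technique, which Thom [20] used to construct almost laws for compact groups. Keeping commutators nontrivial in a non-solvable group is the idea behind Barrington's theorem [1]. Positive almost laws for unitary groups appear in [13]. Our words may depend on the heads, but they must handle contractions, remain distinct in $G$, and reach exponential accuracy at polynomial length.

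Lemma B.5 adapts the standard construction of Følner sets from slow growth. Interleaved inputs are the usual source of communication lower bounds for non-commutative products [19]. Our summary of a partial softmax follows Sanford et al. [15].

## 6 Limitation

The lower bound concerns one layer and worst-case inputs, so it does not predict accuracy on short random words. Transitions and gates must depend only on a bounded window of tokens. Arithmetic within the layer is exact, and precision enters through norms and the output margin. Constructions that exploit internal rounding are therefore outside the model. The exponent $C$ comes partly from a compactness argument, and we do not estimate it. For groups with a nontrivial solvable normal subgroup, Corollary 2.3 gives only a necessary condition.

## 7 Conclusion

For groups with no nontrivial solvable normal subgroup, one small PaTH layer tracks exactly what can be tracked by placing a finite reflection group in each head. Softmax, convolution, forget gates and length-dependent weights add no further cases.

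## A Constructions and Classification

Any two nontrivial normal subgroups of a prime group contain its minimal normal subgroup, so they do not commute. We use two consequences.

- A prime group has no nontrivial solvable normal subgroup. In particular, its center is trivial.
- If $\alpha,\gamma\ne1$, then some conjugate of $\gamma$ does not commute with $\alpha$. Otherwise the normal closure of $\gamma$ and its centralizer would be commuting nontrivial normal subgroups.

**Proof of Theorem 2.1(a).** Apply the Cartan–Dieudonné theorem on the orthogonal complement of the fixed space of $\rho_s$. It shows that $\rho_s$ is a product of at most $r$ reflections. Use $\rho_s$ as the transition for $s$, with $\beta=0$ in unused factors.

For generic $\mathbf k,\mathbf q$, the map $\rho\mapsto\mathbf k^\top\rho\,\mathbf q$ is injective on the finite group $\Gamma$. Rescale $\mathbf q$ so that distinct values differ by at least $3\log n$ and all values have magnitude $O(\log n)$. Give $\#$ the key $\mathbf k$ and the value $1$. Give every other token key and value zero, and use the query $\mathbf q$ everywhere.

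For $1\le L\le n$, the output satisfies

$$
\log\frac{o}{1-o}=\mathbf k^\top\rho_{s_1}\cdots\rho_{s_L}\mathbf q-\log L .
$$

Since $0\le\log L\le\log n$, the outputs for different elements of $\Gamma$ lie in disjoint intervals that are $n^{-O(1)}$ apart. A ReLU network of constant size with weights $n^{O(1)}$ therefore recovers the product in $\Gamma$, and hence in $G$. The intervals remain separated if each $\beta$ is moved into $(0,2)$ by a small inverse polynomial in $n$. ∎

**Proof of Theorem 2.2.** Given an isomorphism as in the statement, $W$ itself is a lift, after adding trivial dimensions if needed.

Conversely, take a $(1,d)$-lift, and assume without loss of generality that the $\rho_s$ generate $\Gamma$. Each $\rho_s$ is a reflection or the identity. Thus $\Gamma$ is a direct product of irreducible finite reflection groups, and each reflection lies in one factor. The images of the factors are commuting normal subgroups that generate $G$. Since $G$ is prime, exactly one factor $W$ has nontrivial image. This factor maps onto $G$ and has rank at most $d$.

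We now use the classification and structure of finite reflection groups [8, Ch. 2; 4]. The non-solvable irreducible types are $\mathsf A_{m-1},\mathsf B_m,\mathsf D_m$ for $m\ge5$, together with $\mathsf H_3,\mathsf H_4,\mathsf E_6,\mathsf E_7,\mathsf E_8$.

The map $W\to G$ kills every solvable normal subgroup. In types $\mathsf B_m$ and $\mathsf D_m$ it therefore kills the sign changes. It then factors through $S_m$, with reflections going to transpositions or to the identity. So we may replace these types by $\mathsf A_{m-1}$, which has smaller rank.

In every remaining case the map factors through the group $W/Z(W)$ in Table 1. Each of these groups has a unique minimal normal subgroup, of index at most two. Its proper quotients thus have order at most two, so $W/Z(W)\to G$ is an isomorphism. The orders in the table are distinct, so $G$ determines its row and hence the least $d$. ∎

**Proof of Corollary 2.3.** The lower bound is proved at the end of Appendix B. For the upper bound, let $G_1,\dots,G_k$ be the minimal normal subgroups of $G$. By assumption they are non-abelian, so $G_i\cap C_G(G_i)=1$.

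The image of $G_i$ in $G/C_G(G_i)$ is a minimal normal subgroup with trivial centralizer. Hence this quotient is prime. The normal subgroup $\bigcap_i C_G(G_i)$ contains no $G_i$, so it is trivial. An element of $G$ is therefore determined by its images in these $k$ quotients. Use one head from Theorem 2.1(a) for each quotient. ∎

**Proof of Corollary 2.4.** By the classification of finite simple groups, it suffices to treat a group $G$ of Lie type, with untwisted rank $\ell$ over $\mathbb F_q$. We use the following facts, in which all constants are absolute.

- $\log|G|=\Omega(\ell^2\log q)$.
- $G$ is generated by $O(\ell)$ conjugates of any nontrivial element [6].
- For $k\ge71$, every finite subgroup of $\mathrm{GL}_k(\mathbb C)$ has an abelian normal subgroup of index at most $(k+1)!$ [3].

If small layers solve the word problem, then Theorem 2.1(b) gives an $(r,d)$-lift for some $d$. Choose $s$ with $\varphi(s)\ne1$. Some $O(\ell)$ conjugates of $\rho_s$ generate a finite group $\Gamma'$ that maps onto $G$.

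These conjugates fix a common subspace of codimension $O(\ell r)$, so $\Gamma'$ embeds in $O(k)$ with $k=O(\ell r)$. Abelian normal subgroups of $\Gamma'$ map trivially to $G$. Therefore

$$
\ell^2\log q=O(\log|G|)=O\big(\ell r\log(2\ell r)\big).
$$

This bounds both $\ell$ and $q$ in terms of $r$. ∎

## B Proof of the Lower Bound

Throughout this appendix, $G$ is prime and $\varphi$ has no $(r,d)$-lift. It then has no $(r,e)$-lift for any $e\le D$.

Let $F$ be the free group on $\mathcal A$. The map $\varphi$ extends to $F$, as does any representation by invertible matrices. In §B.1 and §B.2, lengths count letters of $\mathcal A$. This differs from the number of tokens by a constant factor.

### B.1 Nearly Orthogonal Representations

We first show that a compact group can be replaced by a finite one without increasing ranks.

**Lemma B.1.** *Let $K\subset O(e)$ be a closed subgroup, let $\pi:K\to G$ be a continuous homomorphism, and let $\rho_s\in K$ for $s\in\Sigma$. Then some finite subgroup of $K$ contains elements $\rho'_s$ with $\pi(\rho'_s)=\pi(\rho_s)$ and $\operatorname{rank}(\rho'_s-\mathbf I)\le\operatorname{rank}(\rho_s-\mathbf I)$.*

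*Proof.* The closure of $\langle\rho_s\rangle$ is a compact abelian Lie group, so its elements of finite order are dense in it. They all fix every vector that $\rho_s$ fixes. Since $\pi$ is locally constant, we may assume that every $\rho_s$ has finite order. Let $k$ be a common multiple of these orders.

Conjugating an individual $\rho_s$ by an element of the identity component $K^0$ preserves its order, its image under $\pi$, and the rank of $\rho_s-\mathbf I$. Every finite cyclic subgroup of a compact Lie group normalizes a maximal torus [2], and maximal tori are conjugate under $K^0$. So we may assume that all $\rho_s$ lie in the normalizer $\mathcal N$ of one maximal torus $T$. The quotient $\Phi=\mathcal N/T$ is finite.

We finish with a standard averaging argument. Write $T$ additively, and write $g\cdot t$ for conjugation by $g\in\mathcal N$. Choose a representative $\hat x\in\mathcal N$ of each $x\in\Phi$, and define

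$$
\tau(g)=\sum_{x\in\Phi} g\,\hat x\,(\widehat{gx})^{-1}\in T .
$$

Reindexing the sum gives $\tau(gg')=\tau(g)+g\cdot\tau(g')$. Also $\tau(t)=|\Phi|\,t$ for $t\in T$. Hence $\Gamma=\{g\in\mathcal N:k\tau(g)=0\}$ is a subgroup. Its intersection with $T$ is finite, so $\Gamma$ is finite.

Let $g=\rho_s$. From $0=\tau(g^k)=\sum_{i=0}^{k-1}g^i\cdot\tau(g)$ we obtain

$$
k\tau(g)=\sum_{i=0}^{k-1}\big(\tau(g)-g^i\cdot\tau(g)\big)=y-g\cdot y
$$

for some $y\in T$. Since $T$ is divisible, there is $t\in T$ with $k|\Phi|\,t=-y$. Then

$$
k\tau(tgt^{-1})=k\tau(g)+k|\Phi|\,(t-g\cdot t)=0 .
$$

So $\rho'_s=tgt^{-1}$ lies in $\Gamma$. ∎

**Lemma B.2.** *There are $\eta_0>0$ and a finite set $F_0\subset F\setminus\ker\varphi$ with the following property. Let $\theta$ be an admissible representation of dimension $1\le e\le D$ such that $|\det\theta(a)|\ge1-\eta_0$ for all $a\in\mathcal A$. Then $\|\theta(\omega)-\mathbf I\|<1/16$ for some $\omega\in F_0$.*

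*Proof.* Suppose not, and enumerate $F\setminus\ker\varphi$ as $\omega_1,\omega_2,\dots$. For each $i\ge2$ there is an admissible $\theta_i$ with $|\det\theta_i(a)|\ge1-1/i$ for all $a$, and with $\|\theta_i(\omega_j)-\mathbf I\|\ge1/16$ for all $j\le i$.

A subsequence of fixed dimension converges to a representation $\rho$. Condition (1) is closed, so $\rho$ is admissible. A contraction with determinant $\pm1$ is orthogonal, so $\rho$ is orthogonal. By continuity, $\|\rho(\omega)-\mathbf I\|\ge1/16$ whenever $\varphi(\omega)\ne1$.

It follows that words with different values in $G$ have images at distance at least $1/16$. The map $\rho(\omega)\mapsto\varphi(\omega)$ is therefore well defined, and it extends to a continuous homomorphism $\pi$ on $K=\overline{\rho(F)}$.

The elements $\rho_s=\rho(b_sa_s^{-1})$ satisfy $\pi(\rho_s)=\varphi(s)$. By (1), they also satisfy $\operatorname{rank}(\rho_s-\mathbf I)\le r$. Lemma B.1 now produces an $(r,e)$-lift, which is a contradiction. ∎

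### B.2 Proof of Proposition 3.1

We may assume that $Q$ exceeds a suitable constant. Put $\delta=2^{-2Q}$. Call a word *short* if its length is $Q^{O(1)}$, and call a gap *negligible* if it is at most $Q^{O(1)}\delta$. It suffices to find a short pair whose gap is negligible in every head.

For each $\omega\in F_0$, define

$$
\omega^{(0)}=\omega,\qquad \omega^{(i+1)}=\big[\omega^{(i)},\,g_i\,\omega^{(i)}g_i^{-1}\big].
$$

Here $g_i$ is a block of length at most $|G|$, chosen so that $\varphi(\omega^{(i+1)})\ne1$. Such a block exists because $G$ is prime.

Let $\tilde\omega=\omega^{(k)}$ with $k=\lceil\log_2(2Q)\rceil$. Each step takes a length $\ell$ to at most $4\ell+4|G|$. So all these words have length at most some $M=O(Q^2)$, even before cancellation. Set

$$
\eta=\min\Big(\eta_0,\ \frac1{10MQD}\Big).
$$

Call an admissible representation of dimension $1\le e\le D$ **nearly orthogonal** if $|\det\theta(a)|\ge1-\eta$ for every letter $a$. In that case $\|\theta(a)^{-1}\|\le(1-\eta)^{-1}$. Hence every word in $F$ of length at most $M$ has an image of norm at most $2$.

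**Lemma B.3 (padding).** *There are short blocks $z_0,\dots,z_D$ with $\varphi(z_j)=1$ and the following property. For a block $u=a_1\cdots a_t$, write $u^{[j]}=z_ja_1z_j\cdots a_tz_j$. For every admissible $\theta$ of dimension $D$, one of the following holds.*

*(i) $\|\theta(z_D)\|\le\delta$.*

*(ii) There are $j<D$, a nearly orthogonal $\bar\theta$ of dimension $D-j$, and rectangular contractions $\mathbf U,\mathbf V$ such that*

$$
\|\theta(u^{[j]})-\mathbf U\,\bar\theta(u)\,\mathbf V\|\le(|u|+1)\,\delta\qquad\text{for all blocks }u.\tag{2}
$$

*Proof.* Let $u_*$ list every letter of $\mathcal A$ once. Choose a multiple $E=O(Q/\eta)$ of $|G|$ with $(1-\eta/2)^E\le\delta^D$. Let $z_0$ be empty, and define $z_{j+1}=(u_*^{[j]})^E$. These blocks have value $1$, and they are short because $D=O(1)$.

Write $\sigma_1\ge\dots\ge\sigma_D$ for singular values, and set $\sigma_{D+1}=0$. Let $j\le D$ be the largest index with $\sigma_{D-j+1}(\theta(z_j))\le\delta$. The index $0$ always qualifies. If $j=D$, then (i) holds.

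Otherwise put $e=D-j$. Truncating the singular value decomposition gives contractions $\mathbf U\in\mathbb R^{D\times e}$ and $\mathbf V\in\mathbb R^{e\times D}$ with $\|\theta(z_j)-\mathbf U\mathbf V\|\le\delta$. Define $\bar\theta(a)=\mathbf V\theta(a)\mathbf U$. This representation is admissible. Replacing each $\theta(z_j)$ by $\mathbf U\mathbf V$ gives (2).

It remains to bound the determinants. The norm $\|\wedge^e\mathbf A\|=\sigma_1(\mathbf A)\cdots\sigma_e(\mathbf A)$ is submultiplicative, and it is $e$-Lipschitz on contractions. By the maximality of $j$, we have $\sigma_e(\theta(z_{j+1}))>\delta$. Therefore

$$
\|\wedge^e\theta(u_*^{[j]})\|^E\ \ge\ \|\wedge^e\theta(z_{j+1})\|\ >\ \delta^D,
$$

and so $\|\wedge^e\theta(u_*^{[j]})\|>1-\eta/2$. Applying (2) to $u_*$ gives

$$
\prod_{a\in\mathcal A}|\det\bar\theta(a)|\ \ge\ 1-\frac\eta2-D(|\mathcal A|+1)\delta\ \ge\ 1-\eta .
$$

Each factor is at most one, so each is at least $1-\eta$. ∎

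**Lemma B.4 (commutators).** *If $\theta$ is nearly orthogonal, then $\|\theta(\tilde\omega)-\mathbf I\|\le\delta$ for some $\omega\in F_0$.*

*Proof.* Take $\omega$ from Lemma B.2. Let $\mathbf A=\theta(\omega^{(i)})$, $\mathbf B=\theta(g_i)\mathbf A\theta(g_i)^{-1}$ and $\epsilon_i=\|\mathbf A-\mathbf I\|$. Then $\|\mathbf B-\mathbf I\|\le2\epsilon_i$, and

$$
[\mathbf A,\mathbf B]-\mathbf I=\big((\mathbf A-\mathbf I)(\mathbf B-\mathbf I)-(\mathbf B-\mathbf I)(\mathbf A-\mathbf I)\big)\mathbf A^{-1}\mathbf B^{-1}.
$$

Since $\|\mathbf A^{-1}\mathbf B^{-1}\|\le2$, we get $\epsilon_{i+1}\le8\epsilon_i^2$. As $8\epsilon_0<1/2$, it follows that $\epsilon_k\le2^{-2^k}\le\delta$. ∎

**Lemma B.5 (removing inverses).** *Let $\theta_1,\dots,\theta_{h'}$ be nearly orthogonal representations of the same dimension $e$, with $h'\le Q$. Let $\omega\in F$ have length at most $M$. Then there are short blocks $u_0,u_1$ such that*

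$$
\varphi(u_1)=\varphi(\omega)\varphi(u_0),\qquad\|\theta_i(u_1)-\theta_i(\omega)\theta_i(u_0)\|\le3\delta\quad\text{for all }i.
$$

*Proof.* Let $\mu$ be the product of Lebesgue measure and counting measure on $(\mathbb R^{e\times e})^{h'}\times G$. The group $F$ acts on this space by left multiplication through $(\theta_1,\dots,\theta_{h'},\varphi)$. Put $\kappa=1/(10M)$. A letter $a$ multiplies $\mu$ by

$$
\prod_i|\det\theta_i(a)|^e\in[1-\kappa,\,1].
$$

Define

$$
\Omega_t=\bigcup_{u\in\mathcal A^*,\ |u|\le t}\big\{(\mathbf X_1,\dots,\mathbf X_{h'},\varphi(u)):\ \|\mathbf X_i-\theta_i(u)\|\le\delta\text{ for all }i\big\}.
$$

Letters act by contractions, so $\Omega_{t+1}$ contains both $\Omega_t$ and $a\Omega_t$. All matrices occurring in $\Omega_t$ have norm at most $2$. Hence, for every $t$,

$$
\mu(\Omega_t)/\mu(\Omega_0)\le|G|\,(2/\delta)^{h'e^2}=2^{O(Q^2)}.
$$

Some $t=O(MQ^2)$ therefore satisfies $\mu(\Omega_{t+1})\le(1+\kappa)\mu(\Omega_t)$. Put $\Omega=\Omega_t$. For every letter $a$,

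$$
\mu(a\Omega\,\triangle\,\Omega)\le2\mu(\Omega_{t+1})-\mu(a\Omega)-\mu(\Omega)\le3\kappa\,\mu(\Omega).
$$

Two consecutive prefixes of $\omega$ have the form $\omega'$ and $\omega'a$, in one order or the other, for some $a\in\mathcal A$. The prefix $\omega'$ multiplies measure by at most $(1-\kappa)^{-M}\le10/9$. Summing over consecutive prefixes gives

$$
\mu(\omega\Omega\,\triangle\,\Omega)\le M\cdot\tfrac{10}9\cdot3\kappa\,\mu(\Omega)<\mu(\Omega).
$$

Thus $\omega$ maps some point of $\Omega$ to a point of $\Omega$. Let $u_0$ and $u_1$ be the blocks that witness the membership of these two points. Their $G$-coordinates give the required equality. Their matrix coordinates give an error of at most $\delta+\|\theta_i(\omega)\|\delta\le3\delta$. ∎

The next lemma is used both to merge pairs and to bound the width.

**Lemma B.6 (interleaving).** *Let $(u_0,u_1)$ and $(u'_0,u'_1)$ be pairs. There are blocks $g,g'$ of length at most $|G|$ with the following property. For $x,y\in\{0,1\}^N$, let*

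$$
X(x,y)=\prod_{i=1}^N u_{x_i}\,g\,u'_{y_i}\,g' .
$$

*Then for all $x\ne x'$ there is $y$ with $\varphi(X(x,y))\ne\varphi(X(x',y))$.*

*Proof.* Put $\alpha=\varphi(u_1)\varphi(u_0)^{-1}$. Since $G$ is prime, we can choose $g$ so that

$$
\gamma=\varphi(u_0g)\,\varphi(u'_1)\varphi(u'_0)^{-1}\,\varphi(u_0g)^{-1}
$$

does not commute with $\alpha$. Choose $g'$ with $\varphi(u_0gu'_0g')=1$. Then $\varphi(X(x,y))=\prod_i\alpha^{x_i}\gamma^{y_i}$.

Write $|x|=\sum_ix_i$. If $\alpha^{|x|}\ne\alpha^{|x'|}$, take $y=0$. Otherwise let $i$ be the first index at which $x$ and $x'$ differ, and let $y$ have a single $1$, at position $i$. With $l=x_1+\dots+x_i$, the two products are

$$
\alpha^l\gamma\alpha^{-l}\alpha^{|x|}\qquad\text{and}\qquad\alpha^{l\pm1}\gamma\alpha^{-(l\pm1)}\alpha^{|x|}.
$$

They differ because $\alpha$ and $\gamma$ do not commute. ∎

**Lemma B.7 (merging).** *Given two short pairs and at most $Q$ heads, there is a short pair whose gap is negligible in every head where at least one of the given pairs has negligible gap.*

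*Proof.* Form $X(x,y)$ as in Lemma B.6. Record every entry of $\theta(X(x,0))$, in every head, to accuracy $\delta/D$. This takes $O(Q^2)$ bits. For a suitable $N=O(Q^2)$, two strings $x\ne x'$ have the same record. So $\|\theta(X(x,0))-\theta(X(x',0))\|\le\delta$ in every head.

Choose $y$ by Lemma B.6. Then $(X(x,y),X(x',y))$ is a short pair.

Fix a head, and let $\epsilon,\epsilon'\le2$ be the gaps of the two given pairs. Consider

$$
\theta(X(x,y))-\theta(X(x',y))-\theta(X(x,0))+\theta(X(x',0)).
$$

Telescoping first in $x$ and then in $y$ writes this as a sum of at most $N^2$ products. Each product consists of contractions, one factor of norm $\epsilon$, and one factor of norm $\epsilon'$. The new gap is therefore at most

$$
\delta+N^2\epsilon\epsilon'\le\delta+2N^2\min(\epsilon,\epsilon').\qquad∎
$$

**Completing the proof of Proposition 3.1.** Put all heads satisfying Lemma B.3(i) into one class. For this class, append $z_D$ to both blocks of any fixed pair. The resulting gap is at most $2\delta$.

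Classify each remaining head by its index $j$ from Lemma B.3(ii) and by a word $\omega\in F_0$ that Lemma B.4 provides for its representation $\bar\theta$. There are at most $D|F_0|$ such classes.

Fix one class. Apply Lemma B.5 to its representations $\bar\theta$ and the word $\tilde\omega$. Since $\varphi(\tilde\omega)\ne1$, this gives a short pair $(u_0,u_1)$, and its gap under each $\bar\theta$ is at most $4\delta$. By (2), the short pair $(u_0^{[j]},u_1^{[j]})$ has negligible gap in every head of the class.

Finally, merge the pairs of all classes with $O(1)$ applications of Lemma B.7. ∎

### B.3 Proof of Theorem 2.1(b)

Consider a layer that solves the word problem with precision $p$. Put $Q=h+8p$ and $\epsilon=2^{-5p}$. Let $(u_0,u_1)$ be the pair from Proposition 3.1.

**Equalizing lengths and gates.** For a block $g$, set $U_0=u_0gu_1$ and $U_1=u_1gu_0$. These blocks have the same value exactly when

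$$
\varphi(g)^{-1}\,\varphi(u_1)^{-1}\varphi(u_0)\,\varphi(g)=\varphi(u_0)\varphi(u_1)^{-1}.
$$

The element $\varphi(u_1)^{-1}\varphi(u_0)$ is not central, so this equality fails for some $g$ of length at most $|G|$. With that choice, $(U_0,U_1)$ is a pair of length $Q^{O(1)}$ and gap at most $2^{1-Q}$.

The two blocks are rearrangements of the same letters of $\mathcal A$. They therefore contain the same number of tokens and have the same sum of log-gates in every head.

**Inputs.** Form $X(x,y)$ as in Lemma B.6, using $(U_0,U_1)$ for both pairs. Fix a set of $|G|$ suffix blocks $\zeta$ of bounded length, one with each value in $G$. Consider the inputs

$$
\#\;z\;X(x,y)\;\zeta,\qquad x,y\in\{0,1\}^N .
$$

We choose $N$ below. Suppose for now that all these inputs have length at most $n$. For a fixed $\zeta$, the length, the last window and the query do not depend on $x$ or $y$.

**Decoupling the logits.** Fix a head and a suffix. Let $P$ be the set of positions inside the blocks $U_{x_i}$. This set does not depend on $x$ or $y$. Every block is preceded by $z$. Hence keys and values in $P$ do not depend on $y$, and those outside $P$ do not depend on $x$.

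Let $j\in P$, and replace $y$ by $0$. Blocks before $j$ do not affect $\lambda_j$. Each changed block after $j$ preserves the gate sum and changes the transition product by at most $2^{1-Q}$. Since $N\le n\le2^p$,

$$
|\lambda_j(x,y)-\lambda_j(x,0)|\le2^{2p}\,N\,2^{1-Q}\le\epsilon .
$$

In the same way, $|\lambda_j(x,y)-\lambda_j(0,y)|\le\epsilon$ for $j\notin P$.

Changing every logit by at most $\epsilon$ changes the softmax weights by at most $e^{2\epsilon}-1\le4\epsilon$ in $\ell_1$ norm. The output of the head is therefore within $4\epsilon2^p$ of

$$
\hat{\mathbf o}(x,y)=\frac{Z(x)\,\bar{\mathbf v}(x)+Z'(y)\,\bar{\mathbf v}'(y)}{Z(x)+Z'(y)} .\tag{3}
$$

Here $Z(x)=\sum_{j\in P}e^{\lambda_j(x,0)}$, and $\bar{\mathbf v}(x)$ is the corresponding weighted mean of the values. The primed quantities are defined likewise from the positions outside $P$ and the logits $\lambda_j(0,y)$.

**Counting summaries.** We have $|\log Z(x)|\le2^{2p+2}$ and $\|\bar{\mathbf v}(x)\|\le2^p$. Partition the ranges of these two quantities into cells of diameter at most $\epsilon$. Naming both cells, for every head and every suffix, takes $B=O(hd_vp)$ bits. This bound does not depend on $N$.

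Take $N=B+1$. Then two strings $x\ne x'$ have the same cells. Expression (3) is a softmax with the two logits $\log Z$ and $\log Z'$, so

$$
\|\hat{\mathbf o}(x,y)-\hat{\mathbf o}(x',y)\|\le\epsilon+4\epsilon2^p .
$$

For every $y$, every suffix and every head, the true outputs for $x$ and $x'$ thus differ by at most $13\cdot2^p\epsilon<2^{-p}$.

Choose $y$ by Lemma B.6, so that the two inputs have different products. Choose $\zeta$ so that the first product is $1$. The second product is then not $1$, which contradicts the definition of solving the word problem.

Hence, for $N=B+1$, some of these inputs are longer than $n$. Their lengths are at most $N\,Q^{O(1)}$. Since $Q\le9hp$ and $hp\ge2$, we obtain

$$
n\le d_v\,(hp)^{C}.
$$

The key dimension entered only through $D\le r|\Sigma|^c$, so $C$ can be chosen independently of $d$. ∎

**The lower bound in Corollary 2.3.** Carry out the same argument in the prime quotient, but use one suffix for each element of the original group $G$. Products that differ in the quotient also differ in $G$. So one of these suffixes makes exactly one of the two products equal to $1$ in $G$, and the same contradiction follows. ∎
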